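# Final Time Horizon Optimization for Linear Systems with Convex Costs: A Sharp Global Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The free final time algorithm of Sun, Theodorou and Tsiotras prices a change of horizon by moving the terminal state along a straight line with the running cost frozen. We ask when this rough expansion is good enough, for time-invariant linear dynamics and convex costs. If the control is reoptimized between updates, their update law is unstable for every step size on rest-to-rest minimum-jerk and minimum-snap problems. Yet the same expansion, applied at both ends of the trajectory and averaged, is an upper bound without remainder for every longer horizon. For controllable systems with a quadratic control cost and a positive convex state cost of bounded Hessian, this yields a parabola that lies above the optimal cost at all longer horizons. Its curvature is computed from the two end velocities by one backward pass, and the formula is best possible. In the same setting we obtain an update with no step size and no line search. It converges to a stationary horizon from every initial horizon, provided the initial state lies outside the closure of the target set.

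## 1 Introduction

Differential Dynamic Programming (DDP) can optimize the duration of a motion together with its control. Jacobson and Mayne [1] did this by expanding the value function in the final time. Sun, Theodorou and Tsiotras [2] expanded around a nominal trajectory instead of an optimal one. They simplified the terminal conditions by an approximation that they call rough, and judged it adequate from simulations. Later experiments found their method slow and sometimes unsuccessful [3]. Other approaches include bilevel methods [4, 5], Newton steps in a trust region [6], and Riccati sweeps over all horizons on a grid, for time-invariant [3] and time-varying [7, 8] problems.

This work says little about how far a solution at one horizon can be trusted at another. The sweeps are exact for linear-quadratic problems, within the range swept. For other costs, the error bound of [3] is local and requires bounds on third derivatives and a contracting closed loop. The convergence theorems of [6] concern the residual of the terminal constraint. On the analytical side, semiconcavity theory [9] gives upper parabolas with local, generally unsharp constants, and turnpike theory [10] describes the limit of long horizons. To our knowledge the rough expansion has never been analyzed, and no sharp parabola valid for all longer horizons is known.

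In this paper we do both for time-invariant linear systems with convex costs. We first find the stability criterion for the update law of [2] with a fixed endpoint and a reoptimized control (Theorem 1). We then turn the rough expansion into an exact inequality, which allows convex state and control constraints (Theorem 2). Under the smoothness assumptions of Section 2, this gives our main result (Theorem 3). The optimal cost $c(T)$ satisfies
$$c(T+\delta)\le c(T)+c'(T)\,\delta+\frac12\,ab\,\frac{\sin\vartheta}{\vartheta}\,\delta^2\qquad\text{for all }\delta\ge0,$$
where $a,b$ are the lengths of the two end velocities and $\vartheta$ is the angle between them, in a metric supplied by the backward pass. The constant cannot be lowered for any $a,b,\vartheta$. We add a lower bound for strongly convex costs, a bound for shorter horizons, and a convergent update law (Theorems 4–6). We make no claim for nonlinear dynamics or nonconvex costs, and the update law is only guaranteed to reach a stationary horizon.

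Several ingredients have precedents. Averaging delayed copies of a command is the principle of input shaping [11]. The factor $\sin\vartheta/\vartheta$ is known from the best quadratic majorizer of the cosine [12]; we show that it governs the whole class of control problems. Our update is a majorization-minimization scheme [13], and its shortening step is modeled on the damped Newton step for self-concordant functions [14].

## 2 Problem Formulation and Analysis

We consider the dynamics and running cost
$$\dot x=Ax+Bu,\qquad L(x,u)=g(x)+\tfrac12u^\top Ru, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Except in Section 2.2, we assume that $(A,B)$ is controllable, $R\succ0$, $g\in C^2$, $\inf g>0$, and
$$0\preceq\underline Q\preceq g_{xx}\preceq Q$$
for constant matrices $\underline Q,Q$, which may be zero. Let $S(y_0,y_1;T)$ be the least value of $\int_0^TL\,dt$ over trajectories from $y_0$ to $y_1$. The cost of the horizon $T$ is
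$$c(T)=\min_y\,\big[S(x_0,y;T)+\phi(y)\big], \tag{2}$$
where $\phi:\mathbb R^n\to[0,\infty]$ is proper, closed and convex. The set $\{\phi<\infty\}$ is the target set. The endpoint is *fixed* if $\phi$ is the indicator of a point.

We recall some standard facts. Put $\Sigma=BR^{-1}B^\top$ and $\mathcal H(x,\lambda)=g(x)+\lambda^\top Ax-\frac12\lambda^\top\Sigma\lambda$. Between any two endpoints there is a unique minimizer, characterized by Hamilton's equations. A solution $(\xi,\eta)$ of the linearized equations satisfies
$$\frac d{dt}\xi^\top\eta=-\eta^\top\Sigma\eta-\xi^\top g_{xx}\xi .$$
If $\xi(0)=\xi(T)=0$, this forces $B^\top\eta=0$, then $\xi=0$, and then $\eta=0$ by controllability. Thus there are no conjugate points, and the costate is a $C^1$ function of $(y_0,y_1,T)$. The relations
$$S_{y_0}=\lambda(0),\qquad S_{y_1}=-\lambda(T),\qquad S_T=\mathcal H(y_0,S_{y_0})=\mathcal H(y_1,-S_{y_1}) \tag{3}$$
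then show that $S\in C^2$.

Write $x_j,u_j,\lambda_j$ for the values of a minimizer at its initial end ($j=0$) and its final end ($j=1$). Set
$$F_j=Ax_j+Bu_j,\qquad L_j=L(x_j,u_j),\qquad G_j=\mathcal H_x(x_j,\lambda_j),\qquad H=L_j+\lambda_j^\top F_j .$$
The number $H$ is the same at both ends. Differentiating (3) gives
$$\begin{aligned}
S_{Ty_0}&=-S_{y_0y_1}F_1,\qquad S_{Ty_1}=S_{y_1y_0}F_0=G_1-S_{y_1y_1}F_1,\\
S_{TT}&=-F_0^\top S_{y_0y_1}F_1=F_1^\top S_{y_1y_1}F_1-G_1^\top F_1 .
\end{aligned}\tag{4}$$

For $M\succeq0$, let $S^M$ be the function $S$ for the state cost $\frac12x^\top Mx$. Along a variation of a minimizer with end values $d=(d_0,d_1)$, the first variation of the cost is $\lambda_0^\top d_0-\lambda_1^\top d_1$. Applying Taylor's formula to $g$ and minimizing over such variations, we get
$$S^{\underline Q}(d;T)\le S(x_0+d_0,x_1+d_1;T)-S(x_0,x_1;T)-\lambda_0^\top d_0+\lambda_1^\top d_1\le S^Q(d;T). \tag{5}$$
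Hence $S$ is convex in the endpoints and strongly convex in $y_1$. The minimizer $x_1$ in (2) is therefore unique and continuous in $T$, and $\lambda_1\in\partial\phi(x_1)$. By the envelope theorem, $c$ is $C^1$ with $c'(T)=H$.

Finally, write
$$S^Q(d;T)=\tfrac12d_0^\top Pd_0-d_0^\top\Gamma d_1+\tfrac12d_1^\top Nd_1,\qquad P,N\succ0 .$$
These matrices come from one backward pass of [2], run with $L_{xx}=Q$ and terminal function $\nu^\top x$. Indeed, minimizing $S^Q+\nu^\top d_1$ over $d_1$ shows that, at the initial time,
$$N=-V_{\nu\nu}^{-1},\qquad\Gamma=V_{x\nu}N,\qquad P=V_{xx}+V_{x\nu}NV_{\nu x}.$$

Each theorem below is stated after the derivation that proves it.

### 2.1 Stability of the Rough Update Law

Let the endpoint $x_1$ be fixed. The value function of [2] is
$$V(\nu,T)=\min_y\big[S(x_0,y;T)+\nu^\top(y-x_1)\big].$$
If $X(\nu,T)$ denotes the minimizer, then $V_\nu=X-x_1$ and $V_T=\mathcal H(X,\nu)$. Put
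$$W=S_{y_1y_1}^{-1},\qquad\hat\kappa=F_1^\top W^{-1}F_1,\qquad w=G_1^\top WG_1,\qquad\gamma=G_1^\top F_1 .$$
Since $X_\nu=-W$ and $X_T=V_{T\nu}$, the true Hessian is
$$\nabla^2V=\begin{bmatrix}-W&F_1-WG_1\\(F_1-WG_1)^\top&\gamma-w\end{bmatrix}.$$

Reference [2] does not specify how a control is carried to a new time interval. We analyze the schedule in which the control is optimized for the current $(\nu,T)$ before each update, so that this choice has no effect.

The rough terminal conditions are $V_{xT}=0$, $V_{TT}=0$ and $V_{\nu T}=F_1$. The backward equation for $V_{xT}$ is linear and homogeneous, so $V_{xT}$ stays zero, and the other two quantities stay constant. The equations for $V_{xx}$ (in symmetric form), $V_{x\nu}$ and $V_{\nu\nu}$ are exact for linear dynamics. The update law of [2] with step size $\zeta$ is therefore
$$\begin{bmatrix}\delta\nu\\\delta T\end{bmatrix}=-\zeta\,\hat V^{-1}\nabla V,\qquad\hat V=\begin{bmatrix}-W&F_1\\F_1^\top&0\end{bmatrix}. \tag{6}$$
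When the terminal constraint holds, (6) gives $\delta T=-\zeta H/\hat\kappa$. Thus $\hat\kappa$ is the curvature that the rough expansion assigns to $c$. By (4), the true curvature is $c''=\hat\kappa-\gamma$.

At a stationary horizon we have $F_1\ne0$, because $L_1+\lambda_1^\top F_1=0$ and $L_1>0$. So $\hat V$ is invertible, and the iteration has Jacobian $I-\zeta\hat V^{-1}\nabla^2V$. Its eigenvalues are $1-\zeta\mu$, where $\det(\nabla^2V-\mu\hat V)=0$. Taking a Schur complement turns this equation into
$$(1-\mu)^{n-1}\big[\hat\kappa\mu^2-(\hat\kappa+c''-w)\mu+c''\big]=0. \tag{7}$$
If $c''>0$, the two roots of the bracket have positive product, so both real parts have the sign of $\hat\kappa+c''-w$. A root with $\operatorname{Re}\mu>0$ gives $|1-\zeta\mu|<1$ for small $\zeta>0$. A nonzero root with $\operatorname{Re}\mu\le0$ gives $|1-\zeta\mu|>1$ for every $\zeta>0$. Hence we have the following criterion.

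**Theorem 1.** *Let the endpoint be fixed, and let $c'(T)=0$ and $c''(T)>0$. If $w<\hat\kappa+c''$, the iteration (6) converges locally to this solution for all small $\zeta>0$. Otherwise it is linearly unstable there for every $\zeta>0$.*

Section 3.3 shows that the second case includes standard problems.

### 2.2 Derivation of an Exact Form of the Rough Expansion

In this subsection $L$ may be any closed convex function with values in $[0,\infty]$ such that $L\ge\epsilon|u|^2$ for some $\epsilon>0$. Convex state and control constraints are thus allowed, and controllability is not needed. The pairs $(x_0,u_0)$ and $(x_1,u_1)$ are arbitrary, subject to $L_0,L_1<\infty$.

The rough expansion treats a jump of $sF_j$ as a motion that takes time $s$ and costs $sL_j$. Such a jump violates the dynamics. Waiting at $(x_j,u_j)$ also violates them, in the opposite direction. We choose a random waiting time so that the two errors cancel in the mean at every instant.

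Fix $\delta>0$. Let $\sigma$ be a random variable with a positive continuous density $p$ on $[0,\delta]$ and distribution function $\Pi$. Define
$$s_0=\frac{1-\Pi(\sigma)}{p(\sigma)},\qquad s_1=\frac{\Pi(\sigma)}{p(\sigma)} .$$
For $0\le r\le\delta$ we have
$$\mathbb E[s_0\mathbf 1_{\sigma\le r}]=\int_0^r(1-\Pi)=\mathbb E\min(r,\sigma),\qquad\mathbb E[s_1\mathbf 1_{\sigma<r}]=\int_0^r\Pi=\mathbb E(r-\sigma)_+ . \tag{8}$$
In particular $\mathbb Es_0=\mathbb E\sigma$ and $\mathbb Es_1=\delta-\mathbb E\sigma$.

Suppose that $S(x_0+s_0F_0,\,x_1-s_1F_1;T)$ has finite mean, since otherwise there is nothing to prove. For almost every $\sigma$, let $(x^\sigma,u^\sigma)$ be a minimizer between these two endpoints.

This choice can be made measurably. By the direct method, $S$ is attained when finite and is lower semicontinuous in the endpoints. The optimal pairs $(\sigma,u)$ therefore form a Borel subset of $[0,\delta]\times L^2$. By the Jankov–von Neumann theorem [15], such a set has a universally measurable selection over its projection. Moreover $\mathbb E\|u^\sigma\|_{L^2}^2<\infty$, which justifies Fubini's theorem below.

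On $[0,T+\delta]$ define
$$(y^\sigma,v^\sigma)(t)=\begin{cases}(x_0,u_0),&t<\sigma,\\(x^\sigma,u^\sigma)(t-\sigma),&\sigma\le t\le T+\sigma,\\(x_1,u_1),&t>T+\sigma.\end{cases}$$
Its defect in the integrated dynamics is
$$\begin{aligned}
y^\sigma(t)-x_0-\int_0^t(Ay^\sigma+Bv^\sigma)={}&F_0\big[s_0\mathbf 1_{\sigma\le t}-\min(t,\sigma)\big]\\
&+F_1\big[s_1\mathbf 1_{\sigma<t-T}-(t-T-\sigma)_+\big].
\end{aligned}$$
By (8), both brackets have mean zero for every $t$. Hence $(y,v)=\mathbb E(y^\sigma,v^\sigma)$ is a true trajectory, and it joins $x_0$ to $x_1$ in time $T+\delta$. By Jensen's inequality its cost is at most
$$\mathbb E\Big[\sigma L_0+\int_0^TL(x^\sigma,u^\sigma)\,dt+(\delta-\sigma)L_1\Big].$$
Substituting the means of $s_0$ and $s_1$ gives the result.

**Theorem 2.** *For linear dynamics, any closed convex $L\ge\epsilon|u|^2$, any pairs $(x_j,u_j)$ with $L_j<\infty$, and any density $p$ as above,*
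$$S(x_0,x_1;T+\delta)\le\mathbb E\big[s_0L_0+S(x_0+s_0F_0,\;x_1-s_1F_1;\;T)+s_1L_1\big]. \tag{9}$$

### 2.3 Longer Horizons

We return to the assumptions of (1), and take $x_j,u_j$ from the solution of (2) at horizon $T$. Define the positive semidefinite matrix
$$K=\begin{bmatrix}F_0^\top PF_0&F_0^\top\Gamma F_1\\F_0^\top\Gamma F_1&F_1^\top NF_1\end{bmatrix}=\begin{bmatrix}a^2&ab\cos\vartheta\\ab\cos\vartheta&b^2\end{bmatrix},$$
with $a,b\ge0$ and $\vartheta\in[0,\pi]$. Put
$$\kappa(K)=ab\,\frac{\sin\vartheta}{\vartheta},$$
with value $ab$ when $\vartheta=0$ and value $0$ when $ab=0$. This is a continuous function of $K\succeq0$.

Let $s=(s_0,s_1)^\top$, so that $S^Q(s_0F_0,-s_1F_1;T)=\frac12s^\top Ks$. Insert the upper bound of (5) into (9) and add $\phi(x_1)$. The linear terms combine to $H\,\mathbb E(s_0+s_1)=H\delta$, and we obtain
$$c(T+\delta)\le c(T)+H\delta+\tfrac12\,\mathbb E[s^\top Ks].$$

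It remains to choose the density. Suppose first that $K\succ0$. Let $e_0,e_1$ be plane vectors with Gram matrix $K$, and set $q(\tau)=|(1-\tau)e_0+\tau e_1|^2$. As $\tau$ runs from $0$ to $1$, the vector $(1-\tau)e_0+\tau e_1$ turns through the angle $\vartheta$ at the rate $ab\sin\vartheta/q(\tau)$. Therefore
$$\int_0^1\frac{d\tau}{q(\tau)}=\frac1{\kappa(K)} .$$
It follows that the solution of $\Pi'=q(\Pi)/(\kappa(K)\delta)$ with $\Pi(0)=0$ reaches $1$ exactly at $\delta$. For $p=\Pi'$ we get
$$\mathbb E[s^\top Ks]=\int_0^\delta\frac{q(\Pi)}{p}\,d\sigma=\kappa(K)\,\delta^2 . \tag{10}$$
If $K$ is singular, apply this to $K+\epsilon I$ and let $\epsilon\to0$. In all cases,
$$c(T+\delta)\le c(T)+c'(T)\,\delta+\tfrac12\,\kappa(K)\,\delta^2 . \tag{11}$$

We now show that a driven oscillator is asymptotically extremal. Identify $\mathbb R^2$ with $\mathbb C$, and take $\dot x=\mathrm ix+u$, $L=1+\frac12|u|^2$, $Q=0$ and a fixed endpoint. Then
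$$S(y_0,y_1;t)=t+\frac{|y_1-e^{\mathrm it}y_0|^2}{2t}.$$
Let $T$ be a multiple of $2\pi$, so that $P=\Gamma=N=I/T$ and $u_0=u_1=(x_1-x_0)/T$. Given $a,b,\vartheta$, put
$$z_0=\sqrt T\,ae^{-\mathrm i\vartheta},\qquad z_1=\sqrt T\,b,\qquad x_j=z_j+\mathrm i(z_1-z_0)/T .$$
Then $F_j=\mathrm iz_j$, so $K$ is exactly the prescribed matrix. As $T\to\infty$, the function $c(T+\delta)-T-\delta$ converges, together with its derivative in $\delta$, to $\frac12(a^2+b^2)-ab\cos(\delta-\vartheta)$. Consequently
$$c(T+\delta)-c(T)-c'(T)\delta\;\longrightarrow\;ab\,\big[\cos\vartheta-\cos(\delta-\vartheta)+\delta\sin\vartheta\big].$$
For $\vartheta>0$, this limit equals $\frac12\kappa(K)\delta^2$ at $\delta=2\vartheta$. For $\vartheta=0$, it is asymptotic to $\frac12\kappa(K)\delta^2$ as $\delta\to0$. We have proved the main result.

**Theorem 3.** *Under the assumptions of (1) and (2), inequality (11) holds for all $T>0$ and all $\delta\ge0$. For every $2\times2$ matrix $K\succeq0$ and every $\kappa'<\kappa(K)$, there are a linear-quadratic problem with two states and a horizon with this matrix $K$ at which (11), with $\kappa'$ in place of $\kappa(K)$, fails for some $\delta>0$.*

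To compare with [2], let $g_{xx}=Q$ and fix the endpoint. The true curvature at $T$ is $ab\cos\vartheta$ by (4), the rough curvature is $b^2$, and the best curvature that $K$ can guarantee for all longer horizons is $ab\sin\vartheta/\vartheta$. In particular, the rough parabola is itself an upper bound for all longer horizons whenever $a\le b$.

The vector $G_1$, which (6) omits, and its counterpart $G_0$ control the cost from below. Assume $\underline Q\succ0$, so that the Hessian $\underline S$ of $S^{\underline Q}(\cdot\,;T)$ is positive definite. Let $K^*$ be the Gram matrix of $(G_0,0)$ and $(0,G_1)$ in the inner product defined by $\underline S^{-1}$.

Take any trajectory $(y,v)$ on $[0,T+\delta]$ that starts at $x_0$. For $\sigma\in[0,\delta]$ set $d(\sigma)=(y(\sigma)-x_0,\;y(T+\sigma)-x_1)$. Since $\mathcal H$ is convex in $x$,
$$L(y,v)\ge\mathcal H(y,\lambda_j)-\lambda_j^\top\dot y\ge H+G_j^\top(y-x_j)-\lambda_j^\top\dot y .$$
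Use this with $j=0$ on $[0,\sigma]$ and with $j=1$ on $[T+\sigma,T+\delta]$. Use the lower bound of (5) on $[\sigma,T+\sigma]$, and $\lambda_1\in\partial\phi(x_1)$ for the terminal cost. All terms in $\lambda_0$ and $\lambda_1$ cancel, so the total cost is at least
$$c(T)+H\delta+G_0^\top\!\int_0^\sigma d_0+G_1^\top\!\int_\sigma^\delta d_1+\tfrac12d(\sigma)^\top\underline S\,d(\sigma).$$
Now average over $\sigma$. By Fubini's theorem and completion of the square, the last three terms have mean
$$\mathbb E\big[s_0G_0^\top d_0+s_1G_1^\top d_1+\tfrac12d^\top\underline S\,d\big]\ge-\tfrac12\,\mathbb E[s^\top K^*s].$$
Applying (10) to $K^*$ gives the following bound, for which we do not claim sharpness.

**Theorem 4.** *If in addition $\underline Q\succ0$, then for all $T>0$ and $\delta\ge0$,*
$$c(T+\delta)\ge c(T)+c'(T)\,\delta-\tfrac12\,\kappa(K^*)\,\delta^2 .$$

For strongly convex costs, one solution thus encloses the cost of every longer horizon between two explicit parabolas.

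### 2.4 Shorter Horizons

No parabola can serve for all shorter horizons, because $c$ may blow up as $T\to0$. Let $k$ be the largest of the eigenvalues of $\Sigma P$ and $\Sigma N$, and let $\bar\kappa=(a+b)^2/4$, both evaluated at $T$.

Comparing coefficients in (3) for $S^Q$ gives the classical Chandrasekhar-type identities (see [16])
$$P'=-\Gamma\Sigma\Gamma^\top,\qquad N'=-\Gamma^\top\Sigma\Gamma,\qquad-\Gamma'=(P\Sigma-A^\top)\Gamma=\Gamma(A+\Sigma N), \tag{12}$$
where primes denote derivatives in the horizon. Below, $P$ and $N$ without an argument refer to the horizon $T$, and $|\cdot|_P$, $|\cdot|_N$ are the norms they define.

Let $\rho(\delta)$ be the least number such that $P(T-\delta)\preceq\rho P$ and $N(T-\delta)\preceq\rho N$. Since $S^Q\ge0$, the Cauchy–Schwarz inequality gives $\|P^{-1/2}\Gamma(T-\delta)N^{-1/2}\|\le\rho(\delta)$. Then (12) yields $\rho(\delta)\le1+k\int_0^\delta\rho^2$, and by comparison
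$$\rho(\delta)\le\frac1{1-k\delta}\qquad\text{for }0\le\delta<\min(T,1/k).$$
The matrix $N(t)$ dominates the inverse controllability Gramian, which is unbounded as $t\to0$. Hence $1/k\le T$.

Now freeze $x_1$ and put $f(\delta)=S(x_0,x_1;T-\delta)$. Let $F_j(\delta)$ be the end velocities at the horizon $T-\delta$, and let $C(\delta)=-S_{y_0y_1}$ there. We have $F_0=Ax_0-\Sigma S_{y_0}$ and $F_1=Ax_1+\Sigma S_{y_1}$, so (4) gives
$$\frac{dF_0}{d\delta}=\Sigma CF_1,\qquad\frac{dF_1}{d\delta}=\Sigma C^\top F_0,\qquad f''=F_0^\top CF_1 .$$
By (5), the Hessian of $S$ in the endpoints lies between zero and that of $S^Q$. Thus $\|P^{-1/2}CN^{-1/2}\|\le\rho$ as well. The sum $h=|F_0|_P+|F_1|_N$ therefore satisfies $h'\le k\rho h$ almost everywhere, and Gronwall's inequality gives $h\le(a+b)/(1-k\delta)$. It follows that
$$f''(\delta)\le\frac{\rho h^2}4\le\frac{\bar\kappa}{(1-k\delta)^3}.$$
We integrate twice and use $c(T-\delta)\le f(\delta)+\phi(x_1)$.

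**Theorem 5.** *Under the assumptions of (1) and (2), $1/k\le T$, and for $0\le\delta<1/k$,*
$$c(T-\delta)\le c(T)-c'(T)\,\delta+\frac{\bar\kappa}2\,\frac{\delta^2}{1-k\delta}. \tag{13}$$

For $\dot x=u$, $L=1+\frac12u^2$, $Q=0$ and a fixed endpoint, we have $k=1/T$ and $\bar\kappa=(x_1-x_0)^2/T^3$. In that case (13) is an equality for every $\delta<T$.

### 2.5 Update Law

The two upper bounds suggest the following iteration. Solve (2) at the current horizon, run one backward pass with $L_{xx}=Q$, and set
$$T^+=T-\frac HD,\qquad D=\begin{cases}\kappa(K),&H\le0,\\\bar\kappa+kH,&H>0.\end{cases} \tag{14}$$

Assume that $x_0$ lies outside the closure of the target set. Then $c(T)\to\infty$ as $T\to0$, because controls bounded in $L^2$ move the state only by $O(\sqrt T)$. Also $c(T)\ge T\inf g$. So the sublevel sets of $c$ are compact.

The step is well defined. If $H\le0$, then $\kappa(K)>0$, since otherwise (11) would keep $c$ bounded on $[T,\infty)$. Also $\bar\kappa>0$ at every horizon. Indeed, $(\dot x,\dot\lambda)$ solves the linearized Hamilton equations, so $F_0=F_1=0$ would force $\dot x\equiv0$ and $x_1=x_0$. A shortening step is therefore smaller than $1/k$, and $T^+>0$.

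Substituting (14) into (11) or (13) gives
$$c(T^+)\le c(T)-\frac{H^2}{2D}. \tag{15}$$
The iterates stay in a compact sublevel set, on which $D$ lies between two positive constants. Hence the sum of $H^2$ over the iterations is finite, the steps tend to zero, and every limit point is stationary.

Suppose the lower and upper limits of the iterates were different. Since the steps tend to zero, every point between them would be a limit point, and hence stationary. Some iterate would land at such a point and the sequence would be constant from then on, a contradiction.

**Theorem 6.** *Under the assumptions of (1) and (2), let $x_0$ lie outside the closure of the target set. From every initial horizon, the iteration (14) is well defined, satisfies (15) at each step, and converges to a horizon $T^*$ with $c'(T^*)=0$.*

## 3 Analytical Results

### 3.1 Double Integrator

We first treat a chain of $n$ integrators, moved from rest to rest over a nonzero distance, with $L=1+\frac12u^2$ and $Q=0$. The optimal control is a polynomial of degree $n-1$ that is orthogonal to all polynomials of lower degree. Hence $u(t)=u_1\mathcal P_{n-1}(2t/T-1)$, where $\mathcal P_{n-1}$ is the Legendre polynomial.

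By scaling, $c(T)-T$ is a positive multiple of $T^{1-2n}$, so there is exactly one stationary horizon and it is optimal. Since $c'=1-u_1^2/2$, we get $c''=nu_1^2/T$.

Here $W$ is the controllability Gramian. The number $B^\top W^{-1}B$ is the maximum of $v(T)^2/\int_0^Tv^2$ over polynomials $v$ of degree less than $n$, which equals $\sum_{r<n}(2r+1)/T=n^2/T$. We also have $F_1=Bu_1$, $\dot u(t)=B^\top e^{A^\top(T-t)}G_1$ and $\int_{-1}^1(\mathcal P_{n-1}')^2=n(n-1)$. With the symmetry between the two ends, these facts give
$$\hat\kappa=a^2=b^2=\frac{n^2u_1^2}T,\qquad\cos\vartheta=\frac1n,\qquad w=\int_0^T\dot u^2\,dt=\frac{2n(n-1)u_1^2}T .$$
The bracket in (7) is therefore proportional to
$$n\mu^2+(n-3)\mu+1 . \tag{16}$$
Near the optimum, (14) multiplies the error asymptotically by $1-c''/D$. This factor is $1-\vartheta\cot\vartheta$ from below and $1-1/n$ from above.

For $n=2$, the roots of (16) satisfy $|1-\zeta\mu|^2=1-\zeta(1-\zeta)/2$. The rough law is locally stable for $0<\zeta<1$, with best factor $\sqrt{7/8}\approx0.935$. The law (14) converges from every horizon, with factors $1-\pi/(3\sqrt3)\approx0.395$ and $1/2$.

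The test problem of [2] constrains only the final position. There, for $R=1$, we have $V=T-\nu-\nu^2T^3/6$, and the rough mixed derivative is $-\nu T^2/2$. The same determinant gives $3\mu^2-8\mu+8=0$, so $|1-\zeta\mu|^2=1-\frac83\zeta(1-\zeta)$. This is stable for $0<\zeta<1$, which is consistent with the success reported in [2].

### 3.2 Cart Pole

Consider a system with a single input, moved between fixed states that satisfy $Ax_0=Ax_1=0$ and $g(x_0)=g(x_1)$. Then $F_j=Bu_j$ and $H=g(x_j)-\frac12Ru_j^2$, so $u_0^2=u_1^2$.

The matrix $\Gamma$ is invertible, since an extremal of $S^Q$ with zero initial state and costate vanishes. By the last identity in (12), the matrices $P\Sigma-A^\top$ and $A+\Sigma N$ are similar. Equating their traces gives
$$a^2-b^2=Ru_1^2\operatorname{tr}\big(\Sigma(P-N)\big)=2Ru_1^2\operatorname{tr}A .$$
If $\operatorname{tr}A\le0$, then $\kappa(K)\le ab\le b^2$.

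This covers the linearized cart pole moved between two rest positions of the cart, with the cost of [2], which does not penalize the cart position. For that problem the rough parabola lies above $c$ at every longer horizon. When $H<0$, the undamped step $\delta T=-H/\hat\kappa$ always lowers $c$.

The trace condition cannot simply be dropped. Steer $\dot x=x+u$ from $x_0\neq0$ to the origin with $L=1+\frac12u^2$, a transfer between two states that can be held at rest, although here $Ax_0\ne0$ as well. The optimal path is $x(t)=x_0\sinh(T-t)/\sinh T$, and (4) gives $c''/\hat\kappa=e^T\cosh T$. The optimal horizon solves $\sinh T=|x_0|/\sqrt2$, so this ratio is unbounded in $x_0$. The example violates two of the hypotheses above, so it shows only that they cannot be removed together: on general problems, no fixed damping of the rough step is safe, even if the terminal constraint is restored after each update.

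### 3.3 Quadrotor

Quadrotor trajectories are commonly planned in flat outputs by minimizing jerk or snap [17]. A rest-to-rest take-off is then the problem of Section 3.1 with $n=3$ or $n=4$. This is a planning model, different from the 16-state model simulated in [2].

By (16), the two critical eigenvalues satisfy
$$|1-\zeta\mu|^2=1+\frac{\zeta^2}3\quad(n=3),\qquad|1-\zeta\mu|^2=1+\frac{\zeta+\zeta^2}4\quad(n=4).$$
More generally, Theorem 1 shows that (6) is linearly unstable for every step size and every $n\ge3$, although $c$ is strictly convex. By Theorem 6, the law (14) converges to the optimal horizon from every initial horizon, for every $n$. For minimum snap its asymptotic factors are about $0.66$ from below and $3/4$ from above.

## References

[1] D. H. Jacobson and D. Q. Mayne. *Differential Dynamic Programming*. Elsevier, 1970.

[2] W. Sun, E. Theodorou, and P. Tsiotras. Model based reinforcement learning with final time horizon optimization. arXiv:1509.01186, 2015.

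[3] K. Stachowicz and E. A. Theodorou. Optimal-horizon model predictive control with differential dynamic programming. In *ICRA*, 2022. arXiv:2111.09207.

[4] A. De Marchi and M. Gerdts. Free finite horizon LQR: A bilevel perspective and its application to model predictive control. *Automatica*, 100:299–311, 2019.

[5] W. Hu, Y. Zhao, W. E, J. Han, and J. Long. Learning free terminal time optimal closed-loop control of manipulators. arXiv:2311.17749, 2023.

[6] G. Ha, K. Fujimoto, and I. Maruta. Free-horizon Newton method for nonlinear optimal control. *IEEE Control Systems Letters*, 10:1891–1896, 2026.

[7] M. Dai and Z. Ren. HOP: Fast differential dynamic programming for horizon-optimal trajectory planning. In *Robotics: Science and Systems*, 2026.

[8] V. Dinesh and S. Roy. Shifted-chart composition for horizon-optimal time-varying LQR. arXiv:2610.14621, 2026.

[9] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

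[10] V. Askovic, E. Trélat, and H. Zidani. Linear quadratic optimal control turnpike in finite and infinite dimension: two-term expansion of the value function. arXiv:2312.15938.

[11] N. C. Singer and W. P. Seering. Preshaping command inputs to reduce system vibration. *Journal of Dynamic Systems, Measurement, and Control*, 112:76–82, 1990.

[12] K. Yamaoka, R. Scheibler, N. Ono, and Y. Wakabayashi. Sub-sample time delay estimation via auxiliary-function-based iterative updates. In *IEEE WASPAA*, 2019.

[13] Y. Sun, P. Babu, and D. P. Palomar. Majorization-minimization algorithms in signal processing, communications, and machine learning. *IEEE Transactions on Signal Processing*, 65(3):794–816, 2017.

[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*, Chapter 7. Academic Press, 1978.

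[16] T. Kailath. Some new algorithms for recursive estimation in constant linear systems. *IEEE Transactions on Information Theory*, 19(6):750–760, 1973.

[17] D. Mellinger and V. Kumar. Minimum snap trajectory generation and control for quadrotors. In *ICRA*, 2011.
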